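# Discrete-Time Distributed Optimization for Non-Square Linear Multi-Agent Systems with Arbitrary Compact Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Bin, Notarnicola, Parisini, and Jiang proved linear convergence of distributed optimization for linear agents with known exosystems and parameters near a nominal value. This paper lets the plant and exosystem matrices range independently over arbitrary known compact sets, with noisy output and gradient measurements. The digraph is strongly connected and doubly stochastic, and the costs are smooth with a strongly convex sum. Uniform linear convergence of the outputs, with linear bounds on the effect of noise and on states and inputs, is achievable if and only if all admissible agents are stabilizable, detectable, and nonresonant. For controllable and observable agents, the rate depends on the agents only through their dimensions. The main difficulty comes from agents with more inputs than outputs, and it is resolved by persistent probing that is asymptotically invisible at the output. For scalar outputs and constant disturbances, we characterize exactly when non-convergent inputs are unavoidable.**

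## I. Introduction

In distributed optimal output agreement, a network of dynamical systems steers its outputs to the minimizer of a sum of private costs. For heterogeneous discrete-time linear agents, Liu et al. [1, Theorem 1] obtained linear convergence by combining the Wang-Elia algorithm [2], [3] with internal-model control. They require parameters in a neighborhood of a nominal model, known exosystems, state measurements, a spectral condition on the graph, and a stepsize restricted by the agent dynamics.

Related designs use known agent models [4], [5], or treat uncertain continuous-time agents of minimum-phase type [6], [7]. For a single plant, adaptive control gives exponential stability and a linear noise gain over compact parameter sets, with tracking results for single-input single-output plants and known frequencies [8], [9]. Unknown exosystems are handled in [10], [11], given a nominal or exact plant model. The data-driven regulator of [12] starts from previously collected data. To our knowledge, no published result gives the estimates below for unknown non-square plants, even for one agent.

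Redundant inputs create a specific obstacle. A large input may be cancelling a large disturbance, or it may just lie in the kernel of the plant. Once all signals have settled, the two situations look identical. Under small uncertainty one can fix, in advance, as many effective input directions as there are outputs. Over a large set no such choice need exist.

This paper makes two contributions. First, it extends the output convergence of [1] to all compact uncertainty sets satisfying conditions that are also necessary, for any number of inputs and with linear noise bounds (Theorems 1 and 2). The spectral condition is removed, and the stepsize does not depend on the agents. Second, it shows that the obstacle is intrinsic. For scalar outputs and constant disturbances, a solution with convergent inputs exists exactly when a fixed effective input direction exists (Theorem 3).

Several ingredients are borrowed: excitation scaled by measured signals [13], null-space injection for identification [14], planning with measured trajectories [15], Prony extrapolation, and sampling an optimizer after a waiting time [16]. The new step is Lemma 3. It shows that approximately output-nulling probes bound the feedforward input, and that they allow its directions and frequencies to be changed without a large output transient.

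**Notations.** $|\cdot|$ is the Euclidean or induced norm, and $\operatorname{sv}$ is the smallest singular value of a matrix with no more rows than columns. $\chi_A$ is the characteristic polynomial of $A$. Polynomials are real and act on sequences through the forward shift $z$. A polynomial $\chi$ *annihilates* $s$ if $\chi(z)s=0$. $\|R\|$ is the largest norm of a coefficient of the polynomial matrix $R$. For sequences on $\mathbb N$, $|s|_k=\max_{0\le j<k}|s(j)|$, $*$ is convolution, and $\delta$ is the unit impulse.

## II. Problem Formulation

Consider $N\ge2$ agents

$$x_i^+=A_ix_i+B_iu_i+E_id_i+\omega_i,\qquad y_i=C_ix_i+D_iu_i+F_id_i,\qquad d_i^+=S_id_i, \tag{1}$$

with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^p$, and $d_i\in\mathbb R^{n_{di}}$. All dimensions are positive and known. Agent $i$ has a cost $f_i$ and measures only

$$\tilde y_i=y_i+\omega_i^y,\qquad g_i=\nabla f_i(y_i)+\omega_i^g. \tag{2}$$

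Let $\varepsilon(k)$ be the norm of the vector of all noises $\omega_i,\omega_i^y,\omega_i^g$ at time $k$. No bound on it is known.

The plant $(A_i,B_i,C_i,D_i)$ and the matrix $S_i$ are arbitrary elements of known nonempty compact sets $\mathcal P_i$ and $\mathcal S_i$. The matrices $E_i,F_i$ are unknown, and rescaling $d_i$ lets us take $|E_i|,|F_i|\le1$. Let $\Lambda_i$ be the compact set consisting of $1$ and all eigenvalues of matrices in $\mathcal S_i$. As in [1], $|\lambda|\ge1$ on $\Lambda_i$. Agent $i$ receives messages from agent $j$ when the entry $a_{ij}$ of the adjacency matrix $\mathcal A$ is positive.

**Assumption 1:** The digraph is strongly connected and $\mathcal A$ is doubly stochastic.

**Assumption 2:** Each $\nabla f_i$ is $\ell$-Lipschitz and $f=\sum_if_i$ is $\mu$-strongly convex, for given $0<\mu\le N\ell$.

Let $y^*$ be the minimizer of $f$. For a plant and a polynomial matrix $Q$, put

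$$\Sigma_Q(z)=\begin{bmatrix}zI-A&-BQ(z)\\C&DQ(z)\end{bmatrix}.$$

**Assumption 3:** For every $i$, every plant in $\mathcal P_i$ is stabilizable and detectable, and $\Sigma_I(\lambda)$ has full row rank for all $\lambda\in\Lambda_i$.

**Problem 1:** Find deterministic causal distributed controllers and constants $c>0$, $\rho\in(0,1)$ such that, for all admissible agents and costs, all initial states, and all noises,

$$|y_i(k)-y^*|\le\beta(k):=c\rho^kZ_0+c\max_{j\le k}\rho^{k-j}\varepsilon(j), \tag{3}$$

$$|x_i(k)|+|u_i(k)|\le\beta(k)+c\,(|y^*|+|d_i(k)|), \tag{4}$$

where $Z_0<\infty$ depends only on the initial states and the costs.

## III. Reference and Control Design

Time is divided into epochs $[tT,(t+1)T)$, common to all agents. The design parameters are a stepsize $\alpha$, the integer $T$, and two bounds $M,K\ge1$.

### A. Reference Generator

At time $tT$, agent $i$ uses $g_i(tT)$ to update $(r_{i,t},q_{i,t})$ by

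$$\begin{aligned}r_i^+&=r_i-\sum_ja_{ij}\Big(r_i-r_j+\tfrac12(q_i-q_j)\Big)-\alpha g_i,\\ q_i^+&=q_i+\tfrac12\sum_ja_{ij}(r_i-r_j).\end{aligned}\tag{5}$$

This is the Wang-Elia algorithm with unequal proportional and integral gains, a device used for digraphs in [17]. During epoch $t$, the agent is steered toward $r=r_{i,t+1}$.

### B. Tracking Control with Hidden Probes

We drop the index $i$ and count time from the start of the epoch. Set

$$\kappa=2pn,\qquad \nu=n+\kappa+2n_d+2,\qquad \bar\nu=(m+p+1)\nu,\qquad T_1=2\nu(2m+1),$$

and take $T\ge(4m+3)\nu$. Let $\Phi=\{(z-1)\chi_S:S\in\mathcal S\}$. Let $\mathcal K$ be the compact set of pairs $(Q,V)$ of polynomial matrices, of sizes $m\times p$ and $m\times m$ and degree at most $\kappa$, such that

$$\|Q\|,\|V\|\le M,\qquad \operatorname{sv}[Q(\lambda),V(\lambda)]\ge1/M\quad(\lambda\in\Lambda).$$

The controller's *memory* consists of $(Q,V)\in\mathcal K$, $\varphi\in\Phi$, and an $\mathbb R^p$-valued sequence $v$ annihilated by $\varphi$. It is finite dimensional and may be initialized arbitrarily. The feedforward input is $Qv$, and $V$ is a guess of the kernel of the plant. Define

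$$a=|v|_\nu,\qquad U=a\,z^{-\kappa}V(z)\delta.$$

Thus $U$ lists the coefficients of $aV$ in reverse order on $[0,\kappa]$. Its columns are the *hidden probes*.

*Step 1 (probing).* Throughout the epoch, the input is

$$u=Qv+G*\theta,\qquad G=[U,\ \sigma\delta I_m],\qquad \sigma=|\tilde y-r|_{2\nu(m+1)}. \tag{6}$$

For $j=1,\dots,2m$, $\theta(2\nu j)$ is the $j$th unit vector of $\mathbb R^{2m}$. At all other times before $T_1$, $\theta=0$. Hence $\sigma$ is known before it is first used.

*Step 2 (extrapolation).* Given samples $o(0),\dots,o(2\nu-1)$, choose a monic $\chi$ of degree $\nu$ with $\|\chi\|\le M$ that minimizes $|\chi o|_\nu$. Let $\operatorname{Ext}o$ be the sequence annihilated by $\chi$ that agrees with $o$ on $[0,\nu)$. For $j=0,\dots,2m$, compute

$$\hat Y_j=\operatorname{Ext}\Big(\tilde y(2\nu j+\cdot)-r-\sum_{j'<j}\hat Y_{j'}(2\nu(j-j')+\cdot)\Big).$$

Put $\hat e=\hat Y_0$ and $\hat Y=[\hat Y_1,\dots,\hat Y_{2m}]$.

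*Step 3 (planning).* At time $T_1$, choose:

- the values of $\theta$ on $[T_1,T+\nu)$;
- the next memory $(Q',V',\varphi',v')$, with its associated $a'$ and $U'$;
- a scalar sequence $\pi$ and a $2m\times m$ matrix sequence $X$, both supported in $[0,\bar\nu)$.

The constraints are

$$|\theta|_{T+\nu}\le K,\quad |X|_{\bar\nu}\le K,\quad|\pi|_{\bar\nu}=1,\quad a'\le K(a+\sigma),\tag{7a}$$

$$(Qv+G*\theta)(T+k)=(Q'v')(k)\quad(0\le k<\nu),\tag{7b}$$

$$\pi*U'=G*X.\tag{7c}$$

The choice minimizes

$$\hat J=|z^T(\hat e+\hat Y*\theta)|_\nu+|\hat Y*X|_{2\bar\nu}.\tag{8}$$

Ties in Steps 2 and 3 are broken by any fixed rule. The constraints express the next feedforward input and the next hidden probes through bounded combinations of the experiments just performed.

## IV. Main Results

We first analyze one epoch of one agent, then the generator, and then their interconnection. The converse results come last.

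### A. Reference-Tracking Capability

Assumption 3 is in force here. The symbol $\lesssim$ means inequality up to a factor depending only on $\mathcal P,\mathcal S,M$. For $\lesssim_T$ the factor may also depend on $T$, and for $\lesssim_K$ on both $T$ and $K$.

We repeatedly use one fact. If $s$ is annihilated by a monic polynomial of degree at most $j$ with bounded coefficients, then on any fixed horizon $s$ is bounded by a constant times $|s|_j$.

**Lemma 1:** In (a) and (b), let $s$ be annihilated by a monic $\chi_0$ of degree $\nu$ with $\|\chi_0\|\le M$.

(a) For each $k$, $|\operatorname{Ext}o-s|_k\le c_k|o-s|_{2\nu}$, where $c_k$ depends only on $k,\nu,M$.

(b) If $\pi$ is supported in $[0,\bar\nu)$ and $|\pi|_{\bar\nu}=1$, then $|s|_\nu\lesssim|\pi*s|_{2\bar\nu}$.

(c) Let $P$ be a polynomial matrix of bounded degree with $\|P\|\lesssim1$ and $\operatorname{sv}P\gtrsim1$ on $\Lambda$. Let $\psi$ be monic, of degree at most $\nu$, with roots in $\Lambda$. Every $s$ annihilated by $\psi$ equals $Ps'$ for some $s'$ annihilated by $\psi$ with $|s'|_\nu\lesssim|s|_\nu$. If $P$ is square, $s'$ is unique.

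*Proof:* (a) Minimality gives $|\chi o|_\nu\le|\chi_0(o-s)|_\nu\lesssim|o-s|_{2\nu}$. The sequence $o-\operatorname{Ext}o$ vanishes on $[0,\nu)$, and its image under $\chi$ is $\chi o$. Hence $|\operatorname{Ext}o-s|_{2\nu}\lesssim|o-s|_{2\nu}$. The claim follows because $\chi\chi_0$, of degree $2\nu$, annihilates $\operatorname{Ext}o-s$.

(b) The triples $(\pi,\chi_0,s)$ with $|s|_\nu=1$ form a compact set, on which $|\pi*s|_{2\bar\nu}$ is continuous. It is also positive, since $\pi*s$ is nonzero at the sum of the first nonzero indices of $\pi$ and $s$.

(c) The maximal minors of $P$ and the polynomial $\psi$ have no common root. Bézout's identity and adjugates give a polynomial matrix $P'$ with $PP'\equiv I$ modulo $\psi$. So $P$ is surjective between the spaces of sequences annihilated by $\psi$, and bijective if square. In the coordinates given by initial values, this map depends continuously on $(P,\psi)$. Compactness gives the bound. ∎

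We next describe the memory that would be ideal for the true plant. Choose $H$ with $A_H=A-HC$ Schur, so that

$$x^+=A_Hx+(B-HD)u+Hy+(E-HF)d+\omega.\tag{9}$$

Applying $C\operatorname{adj}(zI-A_H)$ shows that noise-free trajectories satisfy

$$\Delta y=Ru+R_dd,\tag{10}$$

where

$$\Delta=\chi_{A_H}I-C\operatorname{adj}(zI-A_H)H,\qquad R=\chi_{A_H}D+C\operatorname{adj}(zI-A_H)(B-HD),$$

and $R_d$ is defined like $R$ with $(E,F)$ in place of $(B,D)$. All three have degree at most $n$, and $\Delta$ is monic of degree $n$. A row operation and a Schur complement give, on $\Lambda$,

$$\operatorname{rank}\Sigma_Q=n+\operatorname{rank}(RQ).\tag{11}$$

In particular, $R$ has full row rank on $\Lambda$.

**Lemma 2:** There are $M^*$ and $\vartheta\in(0,1)$ such that, for $M\ge M^*$, the following hold uniformly over $\mathcal P$.

(a) $H$ can be chosen with $|H|\lesssim1$, $|A_H^k|\lesssim\vartheta^k$, and $\operatorname{sv}R\gtrsim1$ on $\Lambda$. There is $(Q^\circ,V^\circ)\in\mathcal K$ with $RV^\circ=0$ and with $\operatorname{sv}(RQ^\circ)\gtrsim1$ and $\operatorname{sv}\Sigma_{Q^\circ}\gtrsim1$ on $\Lambda$.

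(b) Given $x$ and $\tau\ge n$, put $o(k)=CA^kx$. Some input $u_s$, supported in $[0,\tau)$ with $|u_s|_\tau\lesssim|o|_n$, drives $x^+=Ax+Bu$ from $x$ to a state $x_\tau$ with $\max_{k<\nu}|CA^kx_\tau|\lesssim\vartheta^\tau|o|_n$. If all plants in $\mathcal P$ are controllable and observable, one can have $x_\tau=0$.

*Proof:* (a) Let $J$ run over the matrices that select $p$ of the $m$ columns. The greatest common divisor $\pi^\circ$ of the minors $\det(RJ)$ has no root in $\Lambda$. Write $\pi^\circ=\sum_Jb_J\det(RJ)$. Reducing all other coefficients modulo a minor of largest degree makes $\deg b_J\le pn$ for every $J$. Set

$$Q^\circ=\sum_Jb_JJ\operatorname{adj}(RJ),\qquad V^\circ=\pi^\circ I-Q^\circ R.$$

These have degree at most $\kappa$, and $RQ^\circ=\pi^\circ I$, $RV^\circ=0$. Since $V^\circ+Q^\circ R=\pi^\circ I$, the matrix $[Q^\circ,V^\circ]$ has full row rank on $\Lambda$.

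On a small compact neighborhood of the plant, keep $H$ and the $b_J$ fixed and define $\pi^\circ,Q^\circ,V^\circ$ by the same sums and products. The identities persist, $A_H$ remains Schur, and $\pi^\circ$ remains nonzero on $\Lambda$. Finitely many such neighborhoods cover $\mathcal P$. Together with (11), this gives the uniform bounds.

(b) Close the loop with a stabilizing observer-based controller started at zero. By a finite cover, its gains are bounded and the closed-loop spectral radii are at most some $\vartheta'<1$. Take $\vartheta\in(\vartheta',1)$.

The first $2n$ values of $(u,y)$ are bounded linear functions of the first $2n$ values of $o$, so they are $\lesssim|o|_n$. The closed-loop characteristic polynomial has degree $2n$ and annihilates $(u,y)$. Its companion matrix lies in a compact set with spectral radii at most $\vartheta'$. Hence $|u(k)|+|y(k)|\lesssim\vartheta^k|o|_n$.

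Let $u_s$ be $u$ truncated at $\tau$. Then $CA^kx_\tau$ equals $y(\tau+k)$ minus the response to $u(\tau),\dots,u(\tau+k)$, which proves the bound. In the controllable and observable case, $|x|\lesssim|o|_n$, and the minimum-energy input reaching zero in $n$ steps suffices. ∎

Put $\varphi^\circ=(z-1)\chi_S$. By Lemma 1(c), there is a unique pair $(x^\circ,v^\circ)$ annihilated by $\varphi^\circ$ with $\Sigma_{Q^\circ}(x^\circ,v^\circ)=(Ed,\,r-Fd)$. It is a noise-free trajectory with input $Q^\circ v^\circ$ and constant output $r$.

Let $h$ be the impulse response of the plant, and let $Y=h*G$. Let $e+r$ be the noise-free output produced by the input $Qv$ from the actual $x(0),d(0)$. Then $\chi_A\varphi\varphi^\circ$ annihilates $e$, and $z^{\kappa+1}\chi_A$ annihilates $Y$. After padding these polynomials with powers of $z$ and enlarging $M^*$, Lemma 1(a,b) applies to all such responses. We measure the error of the memory by

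$$\eta=|e|_\nu+|h*U|_\nu.\tag{12}$$

**Lemma 3:** Let $M\ge M^*$ and $\kappa_0=m\kappa+p(n+\kappa)$. For every memory, the following hold.

(a) $a\lesssim\eta+|r|+|d(0)|$ and $|v^\circ|_\nu\lesssim a+\eta$.

(b) $Qv-Q^\circ v^\circ=Vs_1+s_2$, where $\varphi\varphi^\circ$ annihilates $s_1$ and $s_2$, $|s_1|_\nu\lesssim a$, and $|s_2|_\nu\lesssim\eta$.

(c) There is a polynomial identity

$$(a+\eta)\,\pi_0V^\circ=aVW_1+W_2$$

with $\pi_0$ scalar, $\|\pi_0\|=1$, $\|W_1\|\lesssim1$, and $\|W_2\|\lesssim\eta$. The degrees of $\pi_0,W_1$ are at most $\kappa_0$, and that of $W_2$ is at most $\kappa_0+\kappa$.

*Proof:* Apply (10) to the trajectories with inputs $Qv$ and $Q^\circ v^\circ$. Apply it also to $h*U$, extended by zero to negative times, and note that $RU$ lists the coefficients of $aRV$. This yields

$$R(Qv-Q^\circ v^\circ)=\Delta e,\qquad a\|RV\|\lesssim\eta.\tag{13}$$

The first relation and Lemma 1(c), applied to $RQ^\circ$, give $|v^\circ|_\nu\lesssim a+\eta$.

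On $\Lambda$ we have $\operatorname{sv}[RQ,RV]\ge\operatorname{sv}R/M\gtrsim1$. By (13), there is therefore a constant $c_1\ge1$ such that

$$a>c_1\eta\quad\Longrightarrow\quad\operatorname{sv}(RQ)\gtrsim1\ \text{ on }\Lambda.\tag{14}$$

If $a\le c_1\eta$, all claims hold with $s_1=0$, $\pi_0=1$, and $W_1=0$. Suppose from now on that $a>c_1\eta$.

By (10), $RQv=\Delta(e+r)-R_dd$. Thus (14) and Lemma 1(c) prove (a).

Apply Lemma 1(c) to $[Q,V]$ with $\psi=\varphi\varphi^\circ$. It gives $Qv-Q^\circ v^\circ=Qs_0+Vs_1$ with $|s_1|_\nu\lesssim a$. By (13), $RQs_0=\Delta e-RVs_1$ is $\lesssim\eta$ on $[0,\nu)$. Hence $|s_0|_\nu\lesssim\eta$ by (14) and Lemma 1(c), and (b) holds with $s_2=Qs_0$.

By the Cauchy-Binet formula, some maximal minor $\pi_1$ of $[Q,V]$ satisfies $|\pi_1(1)|\gtrsim1$. The corresponding adjugate gives $\pi_1I=QX_1+VX_2$, with $X_1,X_2$ bounded and of degree at most $(m-1)\kappa$. Since $RV^\circ=0$, we get $RQX_1V^\circ=-RVX_2V^\circ$. With $\pi_2=\det(RQ)$, it follows that

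$$\pi_1\pi_2V^\circ=V\,\pi_2X_2V^\circ-Q\operatorname{adj}(RQ)\,(RV)\,X_2V^\circ.$$

By (14), $|\pi_1(1)\pi_2(1)|\gtrsim1$, so $\|\pi_1\pi_2\|\gtrsim1$. Multiply the identity by $(a+\eta)/\|\pi_1\pi_2\|$. Then (13) and $a+\eta\le2a$ give the bounds in (c), and the degrees can be read from the identity. ∎

Let $\bar\varepsilon$ be the maximum of $\varepsilon$ over the epoch. Let $\eta^+$ be the value of (12) at the start of the next epoch, for the same $r$.

**Proposition 1:** Let $M\ge M^*$ and $T\ge(4m+3)\nu$. For all sufficiently large $K$, Step 3 always has a minimizer, and

$$\eta^+-\gamma_T\eta\lesssim_K\bar\varepsilon,\tag{15}$$

$$|y-r|_T\lesssim_K\eta+\bar\varepsilon,\qquad|u|_T\lesssim_K\eta+\bar\varepsilon+|r|+|d(0)|,\tag{16}$$

where $0\le\gamma_T\lesssim\vartheta^T$. If all plants in $\mathcal P$ are controllable and observable, then $\gamma_T=0$.

*Proof:* *Feasibility.* The feasible set is compact and $\hat J$ is continuous. For large $K$, one feasible point is obtained by keeping $(Q,V,\varphi)$ and taking $v'=z^Tv$, $\theta=0$ from $T_1$ on, $\pi=\delta$, and $X=(a'/a)\,\delta\,[I,0]^\top$. Here and below, $0/0=0$.

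*Accuracy of the predictions.* Let $Y_0=e$, and let $Y_1,\dots,Y_{2m}$ be the columns of $Y$, extended by zero to negative times. For $k<T_1$,

$$\Big|\tilde y(k)-r-\sum_{j=0}^{2m}Y_j(k-2\nu j)\Big|\lesssim\bar\varepsilon.$$

Induction over the first $m+1$ blocks of length $2\nu$ gives

$$\sigma\lesssim\eta+\bar\varepsilon,\qquad\eta\lesssim\sigma+\bar\varepsilon.\tag{17}$$

Induction over all blocks, using Lemma 1(a), gives $|\hat Y_j-Y_j|_{T+2\bar\nu}\lesssim_T\bar\varepsilon$. Let $J$ denote (8) with $(e,Y)$ in place of $(\hat e,\hat Y)$. Then

$$|J-\hat J|\lesssim_K\bar\varepsilon\quad\text{on the feasible set.}\tag{18}$$

On $[0,T)$, the error $y-r$ equals $e+Y*\theta$ plus the response to $\omega$. Thus (16) follows from (6), (7a), (17), and Lemma 3(a).

By (7b), the first term of $\eta^+$ differs from the first term of $J$ by $\lesssim_T\bar\varepsilon$. By (7c), $\pi*(h*U')=Y*X$. Lemma 1(b) therefore gives

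$$\eta^+-c_2J\lesssim_T\bar\varepsilon,\tag{19}$$

with $c_2$ independent of $T$ and $K$.

If $\sigma\le\bar\varepsilon$, then $\eta\lesssim\bar\varepsilon$ by (17). Every feasible point then has $J\lesssim_K\bar\varepsilon$, and (15) follows. Assume now that $\sigma>\bar\varepsilon$, so that $\eta\lesssim\sigma$.

*A comparison plan.* Take $(Q^\circ,V^\circ,\varphi^\circ,z^Tv^\circ)$ as the next memory. By Lemma 3(a), $a'=\zeta(a+\eta)$ for some $0\le\zeta\lesssim_T1$. Set

$$\pi=z^{-\kappa_0}\pi_0\delta,\qquad X=\zeta\begin{bmatrix}z^{-\kappa_0}W_1\delta\\ \sigma^{-1}z^{-\kappa_0-\kappa}W_2\delta\end{bmatrix}.$$

Since $\kappa_0+\kappa<\bar\nu$, the supports are admissible. Lemma 3(c) gives (7c), $|\pi|_{\bar\nu}=1$, and $|X|_{\bar\nu}\lesssim_T1$.

Let $T_2=T_1+\kappa$. With $s_1,s_2$ from Lemma 3(b), define for $k\ge T_1$

$$\theta(k)=\begin{bmatrix}-s_1(k+\kappa)/a\\ \big(u_s(k-T_2)-s_2(k)\big)/\sigma\end{bmatrix},$$

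where $u_s$ is supported in $[0,T-T_2)$. For $k\ge T_2$, the input (6) is then $(Q^\circ v^\circ)(k)+u_s(k-T_2)$, so (7b) holds.

Let $\tilde x$ be the noise-free state at $T_2$ minus $x^\circ(T_2)$. It does not depend on $u_s$. For $u_s=0$ we have

$$CA^k\tilde x=(e+Y*\theta)(T_2+k).$$

The horizon $[0,T_2+n)$ does not depend on $T$. On it, $\theta$ is $\lesssim1$ and $e,Y$ are $\lesssim\sigma$. Hence $\max_{k<n}|CA^k\tilde x|\lesssim\sigma$.

Now choose $u_s$ by Lemma 2(b), with $\tau=T-T_2\ge n$. Then $|\theta|_{T+\nu}\lesssim_T1$, so (7a) holds once $K$ exceeds a threshold depending only on $\mathcal P,\mathcal S,M,T$.

For this plan, the first term of $J$ is $\lesssim\vartheta^T\sigma$, and it is zero in the controllable and observable case. The second term vanishes. Indeed, $RV^\circ=0$ gives $\Delta(h*U')=0$ at all integer times, and $\Delta$ is monic, so $h*U'=0$.

By (18), the value of $J$ at the minimizer of $\hat J$ exceeds its value at this plan by $\lesssim_K\bar\varepsilon$. Together with (17) and (19), this proves (15). ∎

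### B. Robustness of the Reference Generator

We use the average and dispersion coordinates of [1], [3]. Let the columns of $\Pi$ be an orthonormal basis of $\mathbf 1_N^\perp$. Put $\bar\Pi=\Pi\otimes I_p$, $L_\perp=(\Pi^\top(I-\mathcal A)\Pi)\otimes I_p$, and

$$A_\perp=I-\begin{bmatrix}1&1/2\\-1/2&0\end{bmatrix}\otimes L_\perp.$$

By Assumption 1, the eigenvalues of $L_\perp$ have the form $1-\lambda$ with $|\lambda|\le1$ and $\lambda\ne1$. The $2\times2$ factor has the double eigenvalue $1/2$. So $A_\perp$ has eigenvalues $(1+\lambda)/2$ and is always Schur.

Fix $\vartheta_0<1$ above its spectral radius, and define

$$\Gamma=\sum_{k\ge0}\vartheta_0^{-k-1}|A_\perp^k|,\qquad\bar\mu=\frac\mu N,\qquad\alpha^*=\min\Big\{\frac{2(1-\vartheta_0)}{\bar\mu},\ \frac1{2\Gamma\ell(1+2\ell/\bar\mu)}\Big\}.$$

In this subsection $r,q,g$ are stacked vectors, $\bar r$ is the mean of the $r_i$, and $g^*$ stacks the $\nabla f_i(y^*)$. Let $\xi=(\xi_m,\xi_\perp)$, where

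$$\xi_m=\sqrt N(\bar r-y^*),\qquad\xi_\perp=\big(\bar\Pi^\top r,\ \bar\Pi^\top q+2\alpha L_\perp^{-1}\bar\Pi^\top g^*\big).$$

Let $w_t$ stack the errors $g_i(tT)-\nabla f_i(r_{i,t})$. Put $\rho_0=1-\alpha\bar\mu/2$ and $\|s\|_t=\max_{j\le t}\rho_0^{-j}|s_j|$.

**Proposition 2:** Under Assumptions 1 and 2, for each $\alpha\in(0,\alpha^*]$ there is $c_0$, depending only on $\mathcal A,\ell,\mu,\alpha$, such that

$$\|\xi\|_{t+1}\le c_0(|\xi_0|+\|w\|_t)\qquad(t\ge0).\tag{20}$$

*Proof:* Since $\alpha\le1/\ell$, a gradient step for $f/N$ contracts by the factor $1-\alpha\bar\mu$. Hence

$$|\xi_m^+|\le(1-\alpha\bar\mu)|\xi_m|+\alpha(\ell|\xi_\perp|+|w|).$$

Also, $\xi_\perp^+=A_\perp\xi_\perp-\alpha(\bar\Pi^\top(g-g^*),0)$ and $|g-g^*|\le\ell|\xi_m|+\ell|\xi_\perp|+|w|$. As $\rho_0\ge\vartheta_0$, summation gives

$$\begin{aligned}\|\xi_m\|_{t+1}&\le|\xi_0|+(2/\bar\mu)(\ell\|\xi_\perp\|_t+\|w\|_t),\\ \|\xi_\perp\|_{t+1}&\le\Gamma|\xi_0|+\alpha\Gamma(\ell\|\xi_m\|_t+\ell\|\xi_\perp\|_t+\|w\|_t).\end{aligned}$$

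Insert the first inequality into the second. The resulting coefficient of $\|\xi_\perp\|_t$ is at most $1/2$, and (20) follows. ∎

### C. Stability of the Overall System

From now on, $M^*$ and $\vartheta$ are the largest of the agents' values.

**Theorem 1:** Let Assumptions 1–3 hold, $\alpha\in(0,\alpha^*]$, and $M\ge M^*$. There is $T^*$ such that, for every $T\ge T^*$ and all sufficiently large $K$, the controllers of Section III solve Problem 1 with

$$\rho=\Big(1-\frac{\alpha\mu}{2N}\Big)^{1/T},\qquad Z_0=|\xi_0|+|y^*|+\sum_i\big(|x_i(0)|+|d_i(0)|+a_{i,0}\big),$$

where $a_{i,0}$ is the initial value of $a$ for agent $i$. If all admissible plants are controllable and observable, one can take

$$T^*=\max_i\,(4m_i+3)\big((2p+1)n_i+2n_{di}+2\big),$$

so that the rate does not depend on the uncertainty sets.

*Proof:* Let $\eta_{i,t}$ be (12) for agent $i$ at time $tT$, with $r=r_{i,t}$, and let $\eta_t=\sum_i\eta_{i,t}$. Let $\bar\varepsilon_t$ be the maximum of $\varepsilon$ over epoch $t$. No probe acts at time $tT$, so $|y_i(tT)-r_{i,t}|\le\eta_{i,t}$. Therefore

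$$|w_t|\le\ell\eta_t+\bar\varepsilon_t.\tag{21}$$

Replacing $r_{i,t}$ by $r_{i,t+1}$ changes (12) by at most $|r_{i,t+1}-r_{i,t}|$. These changes sum to at most $\sqrt N(|\xi_t|+|\xi_{t+1}|)$. Let $\gamma$ be the largest of the agents' $\gamma_T$. Below, $c'$ denotes constants that are uniform over admissible agents, costs, initial states, and noises. By (15),

$$\|\eta\|_{t+1}\le\eta_0+\frac\gamma{\rho_0}\big(\|\eta\|_t+2\sqrt N\|\xi\|_{t+1}\big)+c'\|\bar\varepsilon\|_t.$$

Choose $T^*\ge\max_i(4m_i+3)\nu_i$ so that, for all $T\ge T^*$,

$$\gamma\,(1+2\sqrt Nc_0\ell)\le\rho_0/2,\qquad\vartheta<\rho.$$

In the controllable and observable case $\gamma=0$, and the second condition will not be needed. Using (20), (21), and $\eta_0\le c'Z_0$, we obtain

$$\eta_t+|\xi_t|+|\xi_{t+1}|+\bar\varepsilon_t\le c'\rho_0^t(Z_0+\|\bar\varepsilon\|_t).\tag{22}$$

Fix $k$ in epoch $t$. By causality, we may set the noise after time $k$ to zero. The right side of (22) is then at most a constant times $\rho^kZ_0+\max_{j\le k}\rho^{k-j}\varepsilon(j)$. Thus (16) gives (3).

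The matrices $\rho S_i^{-1}$ form a compact set of Schur matrices, so $|d_i(j)|\le c'\rho^{j-k}|d_i(k)|$ for $j\le k$. Hence (16) also gives the bound on $u_i$ in (4).

Finally, $\beta(j)\le\rho^{j-k}\beta(k)$ for $j\le k$. Summing (9) with $|A_H^k|\le c'\vartheta^k$ and $\vartheta<\rho$ gives the bound on $x_i$, after enlarging $c$. For observable plants, use in this last step bounded gains $H$ that keep the spectral radius of $A_H$ below $\rho/2$. They exist by pole placement and a finite cover. ∎

When effective input directions can be fixed in advance, the hidden probes can be switched off and the state converges as well.

**Corollary 1:** In Theorem 1, suppose that some $m_i\times p$ polynomial matrix $Q$ satisfies

$$\det\Sigma_Q(\lambda)\ne0\quad\text{for all plants in }\mathcal P_i\text{ and all }\lambda\in\Lambda_i.\tag{23}$$

Let agent $i$ use $\mathcal K=\{(Q,0)\}$. Then Theorem 1 remains valid, and

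$$|x_i(k)-x_i^*(k)|+|u_i(k)-u_i^*(k)|\le\beta(k),$$

where $(x_i^*,u_i^*)$ is the steady state $(x^\circ,Qv^\circ)$ for $Q^\circ=Q$ and $r=y^*$.

*Proof:* Take $(Q^\circ,V^\circ)=(Q,0)$, and let constants depend on $Q$. By (11) and (23), $\operatorname{sv}(RQ)\gtrsim1$ on $\Lambda$. So Lemma 3(a) follows as before, and (13) gives $|v-v^\circ|_\nu\lesssim\eta$. This is Lemma 3(b) with $s_1=0$, and Lemma 3(c) is trivial. The remaining proofs are unchanged.

Now (6) and (17) give $|u-Qv^\circ|_T\lesssim_K\eta+\bar\varepsilon$. The steady states for $r$ and $y^*$ differ by a constant of size $\lesssim|r-y^*|$. Hence (22) bounds $u_i-u_i^*$. Applying (9) to the difference of the two trajectories bounds $x_i-x_i^*$. ∎

**Remark 1:** In the setting of [1], the state is measured and $S_i$ is known. A preliminary state feedback makes all plants in a small closed ball around the nominal one Schur, hence detectable, and preserves the rank condition. On a small enough ball, the nominal $Q^\circ$ satisfies (23). Corollary 1 thus recovers the state and output convergence of [1, Theorem 1], with a different controller and without its Schur hypothesis on the graph matrix.

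### D. Necessary Conditions

The first converse follows the classical resonance argument of regulator theory [18].

**Theorem 2:** Under Assumptions 1 and 2, Problem 1 is solvable if and only if Assumption 3 holds.

*Proof:* Sufficiency is Theorem 1. For necessity, take zero noise and $f_j(y)=\ell|y-y^*|^2/2$ for all $j$, and consider one agent.

With $d=0$ and $y^*=0$, (4) forces $x\to0$ from every initial state. This implies stabilizability. It also implies detectability, because initial states differing by an unobservable vector generate the same inputs.

Suppose that $[\zeta_1,\zeta_2]\Sigma_I(\lambda)=0$ for some $\lambda\in\Lambda$ and a nonzero complex row vector. Stabilizability gives $\zeta_2\ne0$. With $E=0$,

$$\zeta_1x^+=\lambda\zeta_1x+\zeta_2(y-Fd).$$

If $\lambda=1$, take $d=0$ and $\zeta_2y^*\ne0$. Then $\zeta_1x(k)/k\to\zeta_2y^*$, contradicting (4).

Otherwise take $y^*=0$ and $S\in\mathcal S$ with an eigenvector $d_0$ for $\lambda$, real if $\lambda$ is real. Let $d(k)=\operatorname{Re}(\lambda^kd_0)$, and choose a real $F$ with $\zeta_2Fd_0\ne0$. Then $\zeta_1x(k)/(k\lambda^{k-1})$ tends to $-\zeta_2Fd_0$ for real $\lambda$, and to half of that value otherwise. But (4) gives $|x(k)|=O(|\lambda|^k)$, a contradiction. ∎

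The next result shows that the conclusion of Corollary 1 cannot hold in general, for any controller.

**Theorem 3:** Let Assumptions 1–3 hold, with $p=1$ and $\mathcal S_i=\{I\}$ for all $i$. Problem 1 has a solution whose inputs converge along every noise-free trajectory if and only if, for each $i$, some constant vector $Q\in\mathbb R^{m_i}$ satisfies (23).

*Proof:* Sufficiency follows from Corollary 1, since the steady states are now constant.

For necessity, fix $i$ and take $f_j(y)=\ell y^2/2$ for all $j$. Choose any plant in $\mathcal P_i$. Choose $E,F,d$ so that $(Ed,-Fd)\in\mathbb R^{n+1}$ is not of the form $((I-A)x,Cx)$. In a noise-free run, $y_i\to0$, $x_i$ is bounded, and $u_i$ tends to some vector $Q$. A limit point $\bar x$ of the time averages of $x_i$ satisfies

$$(I-A)\bar x=BQ+Ed,\qquad C\bar x+DQ+Fd=0.$$

Hence $Q\ne0$.

Suppose that (23) fails for this $Q$ at a plant $(A',B',C',D')$. By detectability, a nonzero kernel vector of $\Sigma_Q(1)$ has a nonzero last entry. So there is $x'$ with $x'=A'x'+B'Q$ and $C'x'+D'Q=0$.

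Consider a second run, in which agent $i$ has this plant, $d_i=0$, and $x_i(0)=x'$. Take $\omega_i=B'(Q-u_i)$, where $u_i$ is the input of the first run. Under that input, the state stays at $x'$ and the output is $D'(u_i-Q)\to0$. Choose the sensor and gradient noises so that the measurements (2) equal those of the first run. All these noises tend to zero.

By induction on time, the controllers generate the same inputs in both runs. In the second run, (4) forces $u_i\to0$. This contradicts $Q\ne0$. ∎

## V. An Example

Let every agent have the form

$$x^+=Ax+b^\top u+d+\omega,\qquad y=x,\qquad d^+=d.$$

Here $A$ is unknown in a compact interval of any length, and $b$ is an unknown unit vector in $\mathbb R^2$. These plants are controllable and observable and satisfy Assumption 3, so Theorem 1 applies with $T=77$. Every $Q\in\mathbb R^2$ is orthogonal to some $b$, so (23) fails.

The unavoidable oscillation can be quantified. Take any solution of Problem 1, the costs $\ell y^2/2$, and a noise-free run in which one agent has $d\ne0$. Since $x\to0$, we have $b^\top u+d\to0$.

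For any unit vector $b'$, the same signals $x,u$ arise for the plant with input vector $b'$, zero disturbance, and noise $\omega=(b-b')^\top u+d$. Applying (4) to that plant gives

$$|d|\le\limsup_k|u(k)|\le c\limsup_k|b'^\top u(k)|.$$

Choosing $b'$ orthogonal to a given vector $\hat u$ shows that

$$\limsup_k|u(k)-\hat u|\ge|d|/c\qquad\text{for every }\hat u\in\mathbb R^2.$$

Thus every solution keeps its input moving forever, with an amplitude proportional to the disturbance, while its output converges linearly.

## VI. Conclusions

For independent compact plant and exosystem uncertainty, and under the graph and cost assumptions of [1], stabilizability, detectability, and nonresonance characterize optimal output agreement with the uniform bounds (3) and (4). For agents with redundant inputs, these bounds can require inputs that never settle, and output-nulling probes achieve them.

The controller needs a common clock and solves a finite-dimensional, generally nonconvex program in each epoch. The thresholds for $M$ and $K$ and the constant $c$ come from compactness and may be large. No improvement over the rate of [1] is claimed for small uncertainty. Extending Theorem 3 to vector outputs and general exosystems remains open.
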